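# Population recovery under limited independence

Claude

*Autonomous unpublished manuscript*

**Abstract** An unknown distribution on at most $k$ unknown vectors of length $n$ is to be recovered from samples in which most of the information is flipped or erased. Wigderson and Yehudayoff gave an algorithm that is quasi-polynomial in $k$ and needs only about $(\log k)$-wise independence of the noise. De, Saks and Tang later obtained polynomial time for fully independent flips. We obtain polynomial time assuming only $(\lfloor\log_2 k\rfloor+1)$-wise independence. The remaining correlations may be arbitrary and unknown, and may depend on the vector being corrupted. The assumption is sharp: with one order of independence less, recovery can be impossible. The algorithm works over every alphabet and for all invertible coordinate channels. For flips of probability $(1-\nu)/2$, the exponent of $k$ in its running time is $O(\log(2/\nu))$, which is optimal up to a constant factor even for independent noise. The main tool is a *fractional* partial ID, in which coordinates have weights between zero and one.

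**Keywords** Population recovery · Limited independence · Fractional identification

## 1 Introduction

An algorithm that recovers data from noisy samples must assume something about the noise. One that examines only a few coordinates at a time can assume very little. This is a strength of the partial identification (PID) method of Wigderson and Yehudayoff (2016), whose running time is quasi-polynomial. The faster algorithms that followed use statistics of entire samples, and their analyses use full independence.

We show that the weak assumption already allows polynomial time. Our statistics depend strongly on a few coordinates and faintly on all the others. The faint dependence suffices to tell populations apart, and it is too weak for the unknown correlations to distort.

*A roadmap* Section 1.1 states the problem and the results. Sections 1.2–1.5 describe the ingredients of the proof, and Sect. 1.6 relates them to earlier work.

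### 1.1 Recovery problems

*Recovery from correlated noise* Suppose that a survey protects its participants by flipping each answer with probability 0.49. The flips are generated on the participants' devices from short random seeds. All that the analyst is told about the generators is that any twenty flips are independent. The complete pattern of flips may be very far from a sequence of independent coin tosses. If the participants fall into a moderate number of types, can the types and their frequencies still be found efficiently?

#### 1.1.1 Definitions and results

Logarithms are in base two. Let $\pi$ be an unknown distribution on an unknown population $V\subseteq\Sigma^n$ of size at most $k$, where $k,|\Sigma|\ge2$. Throughout,
$$t=\lfloor\log k\rfloor+1,\qquad\text{so that } t\ge 2\text{ and } k<2^t\le 2k.$$

*Channels* Coordinate $i$ passes through a known channel $T_i$, which turns $\sigma\in\Sigma$ into $y\in\Gamma$ with probability $T_i(y|\sigma)$. The channel has *quality* $\nu\in(0,1]$ if every $g:\Sigma\to[-1,1]$ has an unbiased estimator bounded by $1/\nu$. That is, there is $\tilde g:\Gamma\to[-1/\nu,1/\nu]$ with
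$$\sum_y T_i(y|\sigma)\,\tilde g(y)=g(\sigma)\qquad\text{for all }\sigma\in\Sigma.$$
Such an estimator can be found by linear programming.

Flipping a bit with probability $(1-\nu)/2$ has quality $\nu$. Erasing a symbol with probability $1-\mu$ has quality $\mu$, and the hybrid of the two has quality $\mu\nu$. By duality, quality $\nu$ means that $\|T_iz\|_1\ge\nu\|z\|_1$ for all $z$, so every channel with trivial kernel has positive quality. We take the inputs to be rational and suppress the polynomial dependence on their bit length.

*Samplers* A *$t$-wise independent sampler* draws $v$ from $\pi$ and outputs $y\in\Gamma^n$ from a distribution $\mathcal N_v$. The only requirement is that, for every $S\subseteq[n]$ with $|S|\le t$, the restriction $y[S]$ has distribution $\bigotimes_{i\in S}T_i(\cdot|v_i)$. The distributions $\mathcal N_v$ are not known to the algorithm.

**Theorem 1.1** *There is an algorithm with the following guarantee. It receives $k$, parameters $\alpha,\delta\in(0,1)$, channels of quality $\nu$, and independent samples from a $t$-wise independent sampler. With probability at least $1-\delta$ it outputs a distribution $\pi'$ on at most $k$ vectors with $\|\pi'-\pi\|_1<\alpha$. Its running time is*
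$$\mathsf{poly}\big(n,\ |\Sigma|,\ |\Gamma|,\ k^{\log(2/\nu)},\ 1/\alpha,\ \log(1/\delta)\big),$$
*where the degree of the polynomial is an absolute constant. For every fixed $\varepsilon>0$, the number of samples is at most*
$$k^{O_\varepsilon(1)}\,\big(\nu^{-t}/\alpha\big)^{2+\varepsilon}\; n|\Sigma|\log(n|\Sigma|/\delta).$$

For bit flips, the comparison with earlier algorithms is as follows. The first two rows are for fixed $\nu$, and the dependence on $\delta$ is omitted.

| | Independence | Running time |
|---|---|---|
| Wigderson and Yehudayoff (2016) | $t$-wise | $\mathsf{poly}((nk)^{\log k},1/\alpha)$ |
| Lovett and Zhang (2015) | full | $\mathsf{poly}(n,k^{\log\log k},1/\alpha)$ |
| De et al. (2016) | full | $\mathsf{poly}(n,(k/\alpha)^{\tilde O(1/\nu^4)})$ |
| Theorem 1.1 | $t$-wise | $\mathsf{poly}(n,k^{\log(2/\nu)},1/\alpha)$ |

The absolute constants in our exponents are large, and we have not tried to reduce them. On the other hand, the standard parity example shows that the order of independence cannot be lowered, and that the power of $1/\nu$ in the sample bound is nearly optimal.

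**Proposition 1.2** *Consider bit flips with $\nu\le1/2$ and $n=t$. There are two distributions with disjoint supports, each of size at most $k$, such that:*

1. *Under a suitable $(t-1)$-wise independent noise, their samples are identically distributed.*
2. *Under fully independent noise, distinguishing them with probability $2/3$ takes $\Omega(\nu^{-2t})$ samples.*

### 1.2 Recovery when vectors are known

For real functions on $\Sigma^n$, write $\|f\|=\sum_x|f(x)|$ and $\langle f,\phi\rangle=\sum_xf(x)\phi(x)$.

Suppose first that $V$ is given. It is then enough to have a family of *tests* $\phi:\Sigma^n\to[0,1]$ with two properties. First, $\langle\pi,\phi\rangle$ can be estimated from samples up to an error $\xi$. Second, for every $f$ supported on $V$ we can find a test with $|\langle f,\phi\rangle|\ge\gamma\|f\|$. Linear algebra then recovers $\pi$ up to an error $O(k\xi/\gamma)$.

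A test that depends on at most $t$ coordinates can be estimated without bias. For other tests, the unknown correlations can cause a bias that no number of samples will remove. Our task is to make $\gamma$ inverse polynomial while keeping this bias much smaller than $\gamma$.

### 1.3 Fractional PIDs

A PID compares a vector with a pattern $u$ on a chosen set of coordinates. A *fractional PID* consists of a pattern $u\in\Sigma^n$ and weights $w\in[0,1]^n$. It defines the function
$$h_{u,w}(x)=\prod_{i:\,x_i\ne u_i}(1-w_i).$$
This is the probability that $x$ passes the comparison when each coordinate $i$ is examined independently with probability $w_i$. Every sparse function correlates with a fractional PID whose weights are mostly small.

**Theorem 1.3** *Let $f\neq0$ have support of size at most $2^\kappa$. In polynomial time one can find $u,w$ such that*
$$\sum_i w_i^{3/2}\le100\kappa\qquad\text{and}\qquad|\langle f,h_{u,w}\rangle|\ge2^{-8\kappa}\|f\|.$$

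We use the exponent $3/2$ in two ways. The bound limits the number of large weights. Since $3/2<2$, it also makes the sum of squares of the small weights tiny.

### 1.4 Efficient tests

A *box of width at most $d$* is a set $A_1\times\dots\times A_n\subseteq\Sigma^n$ in which at most $d$ factors differ from $\Sigma$. Our tests spend part of the available independence on a box, and the rest on a faint fractional PID.

Let $\Lambda\ge t$ be an integer. A *$\Lambda$-test* is either the indicator $1_B$ of a box of width at most $t$, or a function $1_B\,h_{u,w}$ such that, for some even $m$ with $2\le m\le t$,
$$B\text{ has width at most }t-m,\qquad\max_iw_i\le2^{-\Lambda/m},\qquad\sum_iw_i^2\le m\,4^{-\Lambda/m}.\tag{1.1}$$
We shall estimate such tests with bias $(O(1)/\nu)^t\,2^{-\Lambda}$.

Since $V$ is unknown, we also need tests for lists of candidates that are longer than $k$. Our construction can fail on a long list, but only in one way. A *cell* is a pair $(B,s)$, where $0\le s\le t$ is an integer and $B$ is a box of width at most $t-s$. The cell is *crowded* for a set $U$ if $s\ne1$ and $|U\cap B|\ge2^{10s}$. A *crowded partition* for $U$ is a family of crowded cells whose boxes partition $\Sigma^n$ and which satisfies $\sum_{(B,s)}2^s=2^t$.

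**Theorem 1.4** *There is an absolute integer constant $c\ge1$ such that the following holds with*
$$\gamma=(2\Lambda/t)^{-ct}.$$
*Given $f\ne0$, one can find either a $\Lambda$-test $\phi$ with $|\langle f,\phi\rangle|\ge\gamma\|f\|$, or a crowded partition for the support of $f$. The running time is polynomial in $2^t$, $\Lambda$ and the description length of $f$.*

The bias decays exponentially in $\Lambda$, and $\gamma$ decays far more slowly. The bias therefore falls well below $\gamma$ already for $\Lambda=O(t\log(2/\nu))$.

### 1.5 Recovery when vectors are unknown

A crowded partition allows us to shorten the list of candidates. Since $|V|<2^t$, some cell $(B,s)$ contains fewer than $2^s$ members of $V$, although it contains at least $2^{10s}$ candidates. A matrix of low-order moments of $\pi$ inside $B$ then has deficient rank. From it we obtain a candidate whose probability is certifiably tiny.

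The certificate is the expectation of a square, so vectors missing from the list cannot invalidate it. Hence earlier deletions do not affect the accuracy of later ones. We build the list one coordinate at a time, and delete candidates until Theorem 1.4 supplies all the tests we need.

### 1.6 Discussion and related work

*Population recovery* The problem originates with Dvir et al. (2012), as does the coordinate-by-coordinate extension of a list. Wigderson and Yehudayoff (2016) introduced PIDs and general coordinate channels. They observed that their algorithm tolerates limited independence, since it reads windows of at most $1+\log k$ coordinates. We follow their division into estimation and aggregation. Theorem 1.1 improves their two main theorems for known channels. It does not cover their extensions to an unknown flip rate, or to erasures under which small windows are merely visible with noticeable probability. Lovett and Zhang (2017) study unknown rates further.

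*Independent noise* Moitra and Saks (2013) recover from independent erasures in polynomial time, with pointwise error and no bound on the support. For flips, such a bound is needed for polynomial sample complexity (Polyanskiy et al. 2017; De et al. 2020). Batman et al. (2013) study lists that contain all heavy vectors. The closest algorithms to ours are those of Lovett and Zhang (2015) and De et al. (2016). Both attenuate distant vectors, and the latter uses attenuated conjunctions, which decay geometrically with Hamming distance. Our fractional PIDs instead have a separate weight in each coordinate, chosen according to $f$.

*Limited independence* Products of small total variance are fooled by limited independence, as shown by Gopalan et al. (2012) and Gopalan and Yehudayoff (2014). Their idea of expanding around the mean underlies Lemma 3.1.

*Moments and bases* Kahle (2010) proved that a distribution on fewer than $2^t$ vectors is determined by its exact marginals of order $t$. Ranks of moment matrices are used by Chen and Moitra (2019) to learn mixtures of subcubes. The score in Sect. 4.2 is a regularized Christoffel function (see Lasserre and Pauwels 2019). Lemma 4.1 is a crude constructive version of dimension bounds of Keevash and Sudakov (2005) and Ben-Eliezer et al. (2012). The row exchanges in Sect. 3.2 are the barycentric spanner method of Awerbuch and Kleinberg (2008). We prove the versions of these tools that we need.

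### 1.7 Organization

Section 2 is combinatorial and proves Theorems 1.3 and 1.4. Section 3 shows how to estimate tests and combine the estimates. Section 4 proves Theorem 1.1. Open questions appear in Sect. 5, and Proposition 1.2 is proved in the appendix.

## 2 Fractional PIDs

For $S\subseteq[n]$, let $f_S$ be the marginal of $f$ on $\Sigma^S$, given by $f_S(z)=\sum_{x:\,x[S]=z}f(x)$. Taking a marginal increases neither the norm nor the size of the support. Sparse functions are represented by lists of their nonzero values.

### 2.1 Constructing a fractional PID

The following procedure sums out the coordinates one at a time. Summing out a coordinate may cause cancellation. The procedure compensates by reducing the total weight of the support.

***Damp***

> **Input:** A function $f$ with support $U$, normalized so that $\|f\|=1$.
>
> **Initialize:** Set $\rho(x)=1$ for all $x$.
>
> **Iterate:** For $i=1,\dots,n$, let
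> $$g=(f\rho^8)_{\{i,\dots,n\}},\qquad F=\|g\|,\qquad W=\sum_{x\in U}\rho(x).$$
> Let $a_\sigma$ and $b_\sigma$ be the fractions of $F$ and of $W$, respectively, contributed by vectors with $x_i=\sigma$.
>
> *Hard step.* If $a_\sigma>2b_\sigma^4$ for some $\sigma$, set $u_i=\sigma$ and $\theta_i=1$.
>
> *Soft step.* Otherwise, let $u_i$ maximize $b_\sigma$, and put $b=1-b_{u_i}$. Let $\theta_i$ be the integer power of two in $[b^2,2b^2)$, or zero if $b=0$.
>
> In both cases, multiply $\rho(x)$ by $1-\theta_i$ whenever $x_i\ne u_i$.
>
> **Output:** The pattern $u$ and the weights $w_i=1-(1-\theta_i)^8$.

At the end $\rho^8=h_{u,w}$, and the final value of $F$, with all coordinates summed out, is $|\langle f,h_{u,w}\rangle|$.

**Claim 2.1** (Progress) *Step $i$ multiplies the potential $\Phi=F/W^4$ by at least $1+\theta_i^{3/2}$.*

*Proof* A hard step multiplies $F$ by $a_\sigma>0$ and $W$ by $b_\sigma>0$. It therefore multiplies $\Phi$ by more than two.

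In a soft step,
$$1=\sum_\sigma a_\sigma\le2\sum_\sigma b_\sigma^4\le2(1-b)^3,$$
so $b<1/4$. Put $a=\sum_{\sigma\ne u_i}a_\sigma$. Then $2a\le4b^4\le b^3\le\theta_ib$. The next function $g$ is the slice $x_i=u_i$ of the present one, plus $(1-\theta_i)^8$ times the sum of the other slices. Its norm is at least $(1-2a)F\ge(1-\theta_ib)F$. The next value of $W$ is exactly $(1-\theta_ib)W$. Hence $\Phi$ is multiplied by at least
$$(1-\theta_ib)^{-3}\ge1+3\theta_ib\ge1+\theta_i^{3/2},$$
where we used $b\ge\sqrt{\theta_i/2}$. □

*Proof of Theorem 1.3* At all times $F\le\max_{x\in U}\rho(x)^8\le\min\{1,W^8\}$. Consequently
$$\Phi^2\le F\le1.$$
Initially $\Phi\ge2^{-4\kappa}$, and $\Phi$ never decreases. The final $F$ is thus at least $2^{-8\kappa}$. Since $1+z\ge2^z$ on $[0,1]$, Claim 2.1 also gives $\sum_i\theta_i^{3/2}\le4\kappa$. Finally, $w_i\le8\theta_i$ and $4\cdot8^{3/2}<100$.

As for the running time, every nonzero value of $\rho$ is at least $2^{-n}$, so every nonzero $b$ is at least $2^{-n-\kappa}$. Each $w_i$ therefore has $O(n+\kappa)$ bits, whatever the values of $f$ are. □

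### 2.2 Rounding the large weights

We now replace the large weights by an ordinary window of $O(\kappa)$ coordinates. The window is shrunk in rounds. In this subsection $\kappa$ is a positive integer.

**Lemma 2.2** *Let $g\ne0$ be a function on $\Sigma^R$ with support of size at most $2^\kappa$. Suppose that $|R|\le512\kappa z$, where $z\ge1$. In polynomial time one can find $R'\subseteq R$ with*
$$|R'|\le512\kappa z^{1/3}\qquad\text{and}\qquad\|g_{R'}\|\ge2^{-9\kappa}\|g\|.$$

*Proof* Apply Theorem 1.3 to $g$. After scaling, and changing the sign of $g$ if necessary, $\|g\|=1$ and $\langle g,h_{u,w}\rangle\ge2^{-8\kappa}$. Hölder's inequality gives
$$\sum_iw_i\le(100\kappa)^{2/3}|R|^{1/3}\le173\kappa z^{1/3}.$$
Put each $i\in R$ in $R'$ independently with probability $w_i$, and consider
$$Y=\sum_{x:\,x[R']=u[R']}g(x)\;-\;2^{-8\kappa-1}\frac{2^{|R'|}}{\prod_i(1+w_i)}.$$
The sum has expectation $\langle g,h_{u,w}\rangle$, and the fraction has expectation one. So $\mathbb EY\ge2^{-8\kappa-1}$. The conditional expectations of $Y$ have the same explicit form. By deciding on the coordinates one at a time, we therefore find $R'$ with $Y\ge2^{-8\kappa-1}$.

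For this $R'$ the sum is at least $2^{-9\kappa}$, and it is an entry of $g_{R'}$. The sum is also at most one, so the subtracted term is at most one. This yields
$$|R'|\le8\kappa+1+(\log e)\sum_iw_i\le9\kappa+250\kappa z^{1/3}.\qquad\square$$

**Proposition 2.3** *Let $f\ne0$ have support of size at most $2^\kappa$, and let $L\ge2$ be an integer. In time polynomial in $L$, $\kappa$ and the description length of $f$, one can find $u,w$ and a set $S$ of size at most $1024\kappa$ such that*
$$\max_iw_i\le4^{-L},\qquad\sum_iw_i^2\le100\kappa\,2^{-L},\qquad\|(fh_{u,w})_S\|\ge L^{-36\kappa}\|f\|.$$

*Proof* Take $u,w^0$ from Theorem 1.3, and let $R=\{i:w_i^0>4^{-L}\}$. Then $|R|\le100\kappa\,2^{3L}$. Let $w$ be zero on $R$ and equal to $w^0$ elsewhere. The first two bounds follow, since $w_i^2\le2^{-L}w_i^{3/2}$.

The function $h_{u,w^0}$ is the product of $h_{u,w}$ and a $[0,1]$-valued function of $x[R]$. Hence $g=(fh_{u,w})_R$ has norm at least $2^{-8\kappa}\|f\|$. Apply Lemma 2.2 to $g$ repeatedly, starting with $z=2^{3L}$. After $j=\lceil\log_3(3L)\rceil$ rounds we have $z\le2$, and the window $S$ has size at most $1024\kappa$. The norm is then at least $2^{-9\kappa(j+1)}\|f\|$, and $j+1\le4\log L$. □

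### 2.3 Splitting a window

A window of $O(\kappa)$ coordinates is still too wide for a test. However, we can now afford to lose a constant factor in each of its coordinates.

**Lemma 2.4** *Let $g\ne0$ be a function on $\Sigma^S$, let $d\ge1$ be an integer, and put $\beta=2^{-|S|}4^{-d}$. In time polynomial in $2^d$ and the description length of $g$, one can find one of the following:*

1. *A box $C$ of width at most $d-1$ with $|\langle g,1_C\rangle|\ge\beta\|g\|$.*
2. *A partition of $\Sigma^S$ into $2^d$ boxes $C$ of width at most $d$, each with $\|g1_C\|\ge\beta\|g\|$.*

*Proof* We grow a tree whose nodes are pairs $(C,R)$, starting from $(\Sigma^S,S)$. The value of a node is $\|(g1_C)_R\|$. At a node, pick $i\in R$ and divide the value among the symbols according to coordinate $i$.

If one symbol has at least three quarters of the value, pass to $(C,R\setminus\{i\})$. By the triangle inequality, at least half of the value survives.

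Otherwise some $A\subseteq\Sigma$ has between one quarter and three quarters of the value. Indeed, take a single symbol if one has at least a quarter, and otherwise add symbols until a quarter is reached. *Split* the node into $(C\cap\{x_i\in A\},R)$ and $(C\cap\{x_i\notin A\},R)$.

A branch stops as soon as it has been split $d$ times or $R$ is empty. Every leaf has value at least $\beta\|g\|$. If a leaf has fewer than $d$ splits above it, then $R=\emptyset$ and its value is $|\langle g,1_C\rangle|$, which gives the first outcome. If there is no such leaf, the leaves give the second outcome. □

### 2.4 A test or a crowded partition

In a cell $(B,s)$ there are $s$ unused orders of independence. We allow Lemma 2.4 to use half of them. If it finishes early, the other half pays for the small weights. If it does not, we discard the weights and start again in cells with half the budget.

***Search* (*for a fixed $f$ with support $U$*)**

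> **Input:** A cell $(B,s)$ with $U\cap B\ne\emptyset$. The first call is on $(\Sigma^n,t)$.
>
> **Recursion base:** If the cell is crowded for $U$, record it and return.
>
> If $s=1$ and $|U\cap B|=1$, halt the whole search with the test $1_B$.
>
> If $s=1$ and $|U\cap B|>1$, divide $B$ along one coordinate into two boxes $B',B''$ that both meet $U$. Record $(B',0)$ and $(B'',0)$, and return.
>
> **Recursive step:** Now $s\ge2$ and $|U\cap B|<2^{10s}$. Apply Proposition 2.3 to $f1_B$, with
> $$\kappa=10s,\qquad L=12+\lceil6\Lambda/s\rceil.$$
> Apply Lemma 2.4 to $g=(f1_Bh_{u,w})_S$ with $d=\lceil s/2\rceil$, and regard its boxes as boxes in $\Sigma^n$.
>
> In the first outcome, halt the whole search with the test $1_{B\cap C}\,h_{u,w}$.
>
> In the second outcome, call Search on $(B\cap C,\lfloor s/2\rfloor)$ for each of the $2^d$ boxes $C$.

*Proof of Theorem 1.4* Replacing a cell by its children preserves the union of the boxes and the sum of the numbers $2^s$. There are therefore fewer than $2^{t+1}$ calls. If no test is found, the recorded cells form a crowded partition.

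Next we check (1.1) for a test produced in a recursive step. Let $m$ be the even number among $\lfloor s/2\rfloor$ and $\lfloor s/2\rfloor+1$. Then $2\le m\le s$ and $m\ge s/3$. The box $B\cap C$ has width at most
$$t-s+\lceil s/2\rceil-1\le t-m.$$
Also $2^{-L}\le2^{-12}4^{-\Lambda/m}$. This gives the required bound on $\max_iw_i$, as well as
$$\sum_iw_i^2\le1000s\cdot2^{-12}4^{-\Lambda/m}\le m\,4^{-\Lambda/m}.$$

It remains to bound the correlation. Put $\ell(s)=L^{-360s}\,2^{-10240s}\,4^{-s}$. In the first outcome of a recursive step,
$$|\langle f,1_{B\cap C}h_{u,w}\rangle|=|\langle g,1_C\rangle|\ge\ell(s)\|f1_B\|.$$
In the second outcome, every child satisfies
$$\|f1_{B\cap C}\|\ge\|g1_C\|\ge\ell(s)\|f1_B\|,$$
and in particular it meets $U$. A test produced in the recursion base has correlation exactly $\|f1_B\|$.

Since $\Lambda\ge s$, we have $L\le19\Lambda/s$. Thus $\ell(s)\ge(3\Lambda/s)^{-c_0s}$ for an absolute integer constant $c_0$. At depth $j$ of the recursion, $s\le t2^{-j}$. The function $s\log(3\Lambda/s)$ is increasing on $(0,\Lambda]$, so the logarithm of the total loss along a branch is at most
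$$c_0\sum_{j\ge0}t2^{-j}\big(j+\log(3\Lambda/t)\big)=2c_0t\log(6\Lambda/t)\le6c_0t\log(2\Lambda/t).$$
The theorem follows with $c=6c_0$. □

## 3 Distribution recovery algorithms

We treat the estimation of a single test first, and then the choice of tests whose estimates can be combined stably. From now on we assume $\Lambda\ge t\log(2/\nu)$, and set
$$\xi=8\,(41/\nu)^t\,2^{-\Lambda}.$$

### 3.1 The estimation phase

The next lemma is the only place where the assumption on the noise is used.

**Lemma 3.1** *For every $\Lambda$-test $\phi$ there is an efficiently computable $\Psi:\Gamma^n\to\mathbb R$ with $|\Psi|\le(3/\nu)^t$ such that, for every $t$-wise independent sampler and every $v\in V$,*
$$\big|\mathbb E_{y\sim\mathcal N_v}\Psi(y)-\phi(v)\big|\le\xi/2.$$
*Consequently, $O(4^\Lambda\log(2/\delta'))$ samples estimate $\langle\pi,\phi\rangle$ to within $\xi$, with probability at least $1-\delta'$.*

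*Proof* The last sentence follows from the first by Hoeffding's inequality.

*The estimator.* Write $\phi(x)=\prod_ig_i(x_i)$ with $g_i(\sigma)=1[\sigma\in A_i]\,(1-w_i1[\sigma\ne u_i])$, where $B=\prod_iA_i$. Let $J=\{i:A_i\ne\Sigma\}$. For $i\in J$, take an unbiased estimator $\tilde g_i$ of $g_i$ bounded by $1/\nu$, and put
$$P(y)=\prod_{i\in J}\tilde g_i(y_i).$$
If $\phi$ is the indicator of a box of width at most $t$, then $\Psi=P$ is unbiased and we are done.

Otherwise, let $m$ be as in (1.1), and put $\omega=2^{-\Lambda/m}\le\nu/2$. For $i\notin J$, let $\psi_i$ be an unbiased estimator of $1[\sigma\ne u_i]$ bounded by $1/\nu$. Define
$$X_i=\ln\big(1-w_i\psi_i(y_i)\big),\qquad X=\sum_{i\notin J}X_i,\qquad\Psi=P\cdot\min\{e^X,3^m\}.$$
Since $|w_i\psi_i|\le1/2$, the $X_i$ are well defined and $|X_i|\le2w_i/\nu$. Note that $e^X$ is a product of rational numbers, and that $|P|\le\nu^{-(t-m)}$.

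Fix $v$. Write $\mathbb E$ for expectation under $\mathcal N_v$, and $\mathbb E^*$ for expectation under the product distribution $\bigotimes_iT_i(\cdot|v_i)$. Then $\mathbb E^*[Pe^X]=\phi(v)$. Let $\bar X=\mathbb EX=\mathbb E^*X$ and $D=X-\bar X$. Jensen's inequality, applied in each coordinate, gives $\bar X\le0$.

*A polynomial approximation.* Let
$$Q=e^{\bar X}\sum_{j<m}D^j/j!.$$
We claim that, pointwise,
$$\big|\min\{e^X,3^m\}-Q\big|\le e^{2m}D^m/m!.\tag{3.1}$$
Recall that $m$ is even. If $D\le m$, the minimum equals $e^X$, and Taylor's theorem bounds the difference by $e^mD^m/m!$. If $D>m$, both quantities on the left are nonnegative. The first is at most $3^m$, and
$$Q\le(D/m)^m\sum_{j<m}m^j/j!\le e^m(D/m)^m.$$
Each is at most $e^{2m}D^m/m!$, which proves (3.1).

*Moments.* Put $\lambda=\nu/(2\omega)\ge1$. Hoeffding's lemma and (1.1) give
$$\mathbb E^*e^{\pm\lambda D}\le\exp\Big(2\lambda^2\sum_iw_i^2/\nu^2\Big)\le e^m.$$
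Therefore
$$\mathbb E^*\sum_{j\ge m}|D|^j/j!\le\lambda^{-m}\,\mathbb E^*e^{\lambda|D|}\le2(e/\lambda)^m.\tag{3.2}$$

Both $PQ$ and $D^m$ are sums of functions of at most $t$ coordinates. Each of them thus has the same expectation under $\mathbb E$ and $\mathbb E^*$. By (3.1) and (3.2),
$$\begin{aligned}
|\mathbb E\Psi-\phi(v)|&\le\mathbb E|\Psi-PQ|+\mathbb E^*|PQ-Pe^X|\\
&\le\nu^{-(t-m)}\,(e^{2m}+1)\cdot2(e/\lambda)^m\\
&\le4\,\nu^{-t}(2e^3)^m\,2^{-\Lambda}\le\xi/2.\qquad\square
\end{aligned}$$

### 3.2 The aggregation phase

The tests are chosen without looking at any samples.

***Choosing tests***

> **Input:** A nonempty set $U\subseteq\Sigma^n$ of size $N$.
>
> **Initialize:** Let $M=(\gamma/4)I$ be an $N\times N$ matrix with columns indexed by $U$.
>
> **Iterate:** While some column $f$ of $M^{-1}$, say column $a$, has $\|f\|>2/\gamma$, regard $f$ as a function on $U$ and apply Theorem 1.4. If the result is a crowded partition, output it and stop. If it is a test $\phi$, replace row $a$ of $M$ by $(\phi(x))_{x\in U}$.
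>
> **Output:** The matrix $M$ and the tests in its rows.

**Lemma 3.2** *The procedure runs in time polynomial in $n,|\Sigma|,N,2^t,\Lambda$. It outputs either a crowded partition for $U$, or $\Lambda$-tests $\phi_1,\dots,\phi_N$ such that the matrix $M=(\phi_a(x))_{a\in[N],x\in U}$ is invertible and*
$$\|M^{-1}z\|_1\le(2N/\gamma)\|z\|_\infty\qquad\text{for all }z.$$

*Proof* A crowded partition for a subset of $U$ is also crowded for $U$. By Cramer's rule, a replacement multiplies $|\det M|$ by $|\langle f,\phi\rangle|>2$. The determinant starts at $(\gamma/4)^N$ and never exceeds $N^N$ in absolute value. So there are at most $N\log(4N/\gamma)$ replacements. The bit length of the entries stays polynomial, by the last paragraph of the proof of Theorem 1.3.

When the loop ends, every column of $M^{-1}$ has norm at most $2/\gamma$, which gives the inequality. No initial row remains, since such a row would force an entry $4/\gamma$ in the corresponding column of $M^{-1}$. □

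*Comment* A set with a crowded partition has at least $\sum2^{10s}\ge2^t>k$ elements. When $V$ is known, the procedure applied to $U=V$ therefore always returns tests, and Lemmas 3.1 and 3.2 already recover $\pi$.

## 4 A population recovery algorithm

We first show how to delete a candidate, given a crowded partition. We then describe the algorithm and prove Theorem 1.1.

### 4.1 Narrow PIDs for part of a list

A *triangular system of width $d$* in a set $U$ is a sequence of vectors $u_1,\dots,u_r\in U$ and boxes $C_1,\dots,C_r$ of width at most $d$, such that $u_a\in C_a$ and $u_b\notin C_a$ for all $b>a$. It plays the role of an acyclic PID graph on a subset of $U$.

**Lemma 4.1** *For every nonempty $U$ and integer $d\ge0$, one can find in polynomial time a triangular system in $U$ of width $d$ and length at least $16^d\min\{1,|U|/2^{19d}\}$.*

*Proof* We use induction on $d$. For $d=0$, take one vector and the box $\Sigma^n$.

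For $d\ge1$, remove parts $U_1,U_2,\dots$ from $U$ as follows. As long as at least two vectors remain, choose a coordinate $i$ on which they are not all equal, and a least frequent symbol $\sigma$ among those occurring there. Let $D_j=\{x:x_i=\sigma\}$, and let $U_j$ consist of the remaining vectors in $D_j$. The last part is a single vector, with $D_j=\Sigma^n$. Every other part is no larger than the union of the later parts.

Find a system of width $d-1$ in each $U_j$, intersect its boxes with $D_j$, and concatenate the systems. The result is triangular, because $D_j$ misses all later parts.

Call a part *large* if it has more than $2^{19(d-1)}$ elements. If there are at least 16 large parts, the length is at least $16^d$. Otherwise, add the parts back in reverse order. The last part is not large, and each large part at most doubles the current total. So the parts that are not large contain at least $|U|/2^{15}$ vectors. Their contribution to the length is at least
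$$16^{d-1}\,\frac{|U|}{2^{15}\,2^{19(d-1)}}=16^d\,\frac{|U|}{2^{19d}}.$$
The sets at each level of the recursion are disjoint, so the running time is polynomial. □

### 4.2 Deleting a candidate

Set $\eta=2^{4t+6}\xi$.

**Lemma 4.2** *Given a crowded partition for $U$, one can efficiently list at most $4^{t+1}$ boxes of width at most $t$ with the following property. From estimates of their probabilities under $\pi$, each accurate to within $\xi$, one can efficiently find $u\in U$ with $\pi(u)\le\eta$. The set $U$ need not contain $V$.*

*Proof* For each cell $(B,s)$, choose a triangular system in $U\cap B$ of width $d=\lfloor s/2\rfloor$, as follows. If $s=0$, take length $r=1$ and $C_1=\Sigma^n$. If $s\ge2$, take length $r=2^{s+1}$. Lemma 4.1 allows this, since $2^{10s}\ge2^{19d}$ and $16^d\ge2^{2d+2}\ge2^{s+1}$.

For $p\in\mathbb R^r$, put $q_p=\sum_bp_b1_{C_b}$. Define the $r\times r$ matrix $G$ by $G_{ab}=\pi(B\cap C_a\cap C_b)$, so that
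$$p^{\top}Gp=\sum_{x\in B}\pi(x)\,q_p(x)^2.\tag{4.1}$$
The boxes $B\cap C_a\cap C_b$ have width at most $t-s+2d\le t$. Their number, over all cells, is at most $(\sum2^{s+1})^2=4^{t+1}$.

Let $G'$ be the symmetric matrix of estimates, and let $H=G'+2r\xi I$. Since $G'-G$ has operator norm at most $r\xi$,
$$G+r\xi I\preceq H\preceq G+3r\xi I.$$
Let $Z$ be the matrix with $Z_{ab}=1_{C_b}(u_a)$, and let $z_a^{\top}$ be its row $a$. Define
$$\mathsf{score}(u_a)=\min\{p^{\top}Hp:\ q_p(u_a)=1\}=1/(z_a^{\top}H^{-1}z_a).$$
Output a vector of least score over all cells. By (4.1), $\pi(u_a)\le\mathsf{score}(u_a)$ for every $u_a$. It remains to show that some score is at most $\eta$.

Since $|V|<2^t=\sum2^s$, some cell has $|V\cap B|<2^s$. If $s=0$ in this cell, then $G=0$ and the score is at most $3\xi$.

Suppose that $s\ge2$. The matrix $Z$ is triangular with unit diagonal, so the product of its singular values is one. Its entries are zeros and ones, so each singular value is at most $r$. It follows that at least $r/2=2^s$ singular values are at least $1/r$. There is thus a subspace of dimension $2^s$ on which $\|Zp\|_2\ge\|p\|_2/r$.

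Vanishing of $q_p$ on $V\cap B$ imposes fewer than $2^s$ linear conditions. Some unit vector $p$ in this subspace therefore has $p^{\top}Gp=0$, and so $p^{\top}Hp\le3r\xi$. The entries of $Zp$ are the values $q_p(u_a)$, so $q_p(u_a)^2\ge r^{-3}$ for some $a$. Rescaling $p$ gives
$$\mathsf{score}(u_a)\le3r^4\xi\le\eta.\qquad\square$$

### 4.3 The algorithm

Let $\Lambda$ be the least integer with $\Lambda\ge t$ and
$$2^\Lambda\ge2^{30t}\,(2\Lambda/t)^{ct}\,\nu^{-t}/\alpha.\tag{4.2}$$
In particular $\Lambda\ge t\log(2/\nu)$, as Sect. 3 requires.

The first $j$ coordinates of the samples form a $t$-wise independent sampler for the distribution of prefixes of length $j$. This distribution also has support of size at most $k$, so the preceding lemmas apply to it.

***Population recovery***

> **Input:** The channels, the parameters $k,\alpha,\delta,\nu$, and access to samples.
>
> **Initialize:** Let $U$ contain only the empty vector.
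>
> **Extend:** For $j=1,\dots,n$, replace $U$ by $U\times\Sigma$. Then, while $|U|\ge2^{10t}$, delete from $U$ the vector given by Lemma 4.2 for the partition with the single cell $(\Sigma^j,t)$.
>
> **Choose tests:** Apply Lemma 3.2 to $U$. If it returns a crowded partition, delete the vector given by Lemma 4.2 and repeat this step. Otherwise it returns $\phi_1,\dots,\phi_N$ and $M$.
>
> **Aggregate:** Obtain estimates $z_a$ of $\langle\pi,\phi_a\rangle$. Compute $\hat\pi=M^{-1}z$, extended by zero outside $U$.
>
> **Output:** Keep the $k$ largest positive entries of $\hat\pi$, or all positive entries if there are fewer. Normalize them to obtain $\pi'$.

Every estimate is made with fresh samples, to accuracy $\xi$, by Lemma 3.1. If inaccurate estimates make a step undefined, the algorithm aborts.

### 4.4 Analysis

*Proof of Theorem 1.1* There are at most $(n|\Sigma|+1)2^{10t}$ deletions. The total number of estimates is thus at most $K=n|\Sigma|\,2^{O(t)}$. Give each estimate failure probability $\delta/K$. With probability at least $1-\delta$ all of them are accurate, and we assume this from now on.

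*The missing mass.* If $v\in V$ is absent from the list after the extension stage, or at any later time, then $v$ or one of its prefixes was deleted. By Lemma 4.2, $\pi(v)\le\eta$. Hence
$$\pi(V\setminus U)\le k\eta\le2^{5t+6}\xi.$$
By (4.2) this is less than one, so the list never becomes empty.

*The error.* Tests take values in $[0,1]$. Each $z_a$ therefore differs from $\sum_{x\in U}\phi_a(x)\pi(x)$ by at most $\xi+k\eta$. By Lemma 3.2 and $N<2^{10t}$,
$$E:=\|\hat\pi-\pi\|\le(2N/\gamma)(\xi+k\eta)+k\eta\le2^{15t+9}\,\xi/\gamma.$$
Before normalization, the output is a closest vector to $\hat\pi$ among the nonnegative vectors with at most $k$ nonzero entries. Since $\pi$ is one such vector, the unnormalized output is within $2E$ of $\pi$. Normalizing moves it by at most another $2E$. Using $\xi\le2^{6t+3}\nu^{-t}2^{-\Lambda}$, then (4.2) and $t\ge2$, we get
$$\|\pi'-\pi\|\le4E\le2^{21t+14}\,(2\Lambda/t)^{ct}\,\nu^{-t}\,2^{-\Lambda}<\alpha.$$

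*The complexity.* For every $\varepsilon'\in(0,1)$ there is $C\ge1$ such that $30+c\log(2x)\le\varepsilon'x+C$ for all $x\ge1$. So (4.2) holds whenever
$$(1-\varepsilon')\Lambda\ge Ct+\log(\nu^{-t}/\alpha).$$
By the minimality of $\Lambda$, for every fixed $\varepsilon>0$,
$$4^\Lambda\le k^{O_\varepsilon(1)}\,(\nu^{-t}/\alpha)^{2+\varepsilon}.$$
The algorithm uses $O(K\,4^\Lambda\log(2K/\delta))$ samples, which gives the stated sample bound. Every list has size at most $|\Sigma|2^{10t}$, and all computations take time polynomial in $n,|\Sigma|,|\Gamma|,2^\Lambda$ and $\log(1/\delta)$. Finally, $t\le2\log k$ implies $(2/\nu)^t\le k^{2\log(2/\nu)}$, which gives the stated running time. □

## 5 Future work

The estimator of Lemma 3.1 reads all coordinates of a sample. Can polynomial time also be achieved, for inverse polynomial $\alpha$, when each sample reveals only $t$ chosen coordinates? A related question is whether our theorem survives when the marginals of order $t$ of the noise are only within inverse polynomial distance of the prescribed ones. Our proof does not give this, because $PQ$ and $D^m$ can involve $n^{\Theta(t)}$ different marginals.

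The factor $k^{O(1)}$ in our bounds has a large exponent, most of which comes from the window in Proposition 2.3. It would be interesting to know whether limited independence requires a larger power of $k$ than full independence does.

## 6 Appendix: The parity example

*Proof of Proposition 1.2* Write bits as signs, and let $\chi(x)=\prod_{i=1}^tx_i$. Let $\pi^+$ and $\pi^-$ be uniform on $\{\chi=1\}$ and $\{\chi=-1\}$. Each has support of size $2^{t-1}\le k$. This is the pair used by Wigderson and Yehudayoff (2016) to exclude polynomial time when $\nu=o(1)$.

Let the sample $y$ be the coordinatewise product of $v$ and a noise vector $z$ that is independent of $v$. Given $\chi(y)$, the sample is uniform on its parity class. So all its information is in the sign $\chi(y)=\pm\chi(z)$.

For independent noise, $\mathbb E\chi(z)=\nu^t$. Telling a random sign of mean $\nu^t$ from one of mean $-\nu^t$ takes $\Omega(\nu^{-2t})$ samples. This proves the second item.

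For the first item, let
$$\Pr[z]=2^{-t}\Big(\prod_{i=1}^t(1+\nu z_i)-\nu^t\chi(z)\Big).$$
These numbers are nonnegative, since $1-\nu\ge\nu$. The subtracted term vanishes when any one coordinate is summed out. So this is a distribution, and its marginals on $t-1$ coordinates are those of independent noise. It has $\mathbb E\chi(z)=0$, and therefore both populations produce uniform samples. □

## References

Awerbuch, B., & Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, *74*(1), 97–114.

Batman, L., Impagliazzo, R., Murray, C., & Paturi, R. (2013). Finding heavy hitters from lossy or noisy data. In *APPROX-RANDOM* (pp. 347–362).

Ben-Eliezer, I., Hod, R., & Lovett, S. (2012). Random low-degree polynomials are hard to approximate. *Computational Complexity*, *21*(1), 63–81.

Chen, S., & Moitra, A. (2019). Beyond the low-degree algorithm: Mixtures of subcubes and their applications. In *STOC*. arXiv:1803.06521.

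De, A., O'Donnell, R., & Servedio, R. (2020). Sharp bounds for population recovery. *Theory of Computing*, *16*(6), 1–20.

De, A., Saks, M., & Tang, S. (2016). Noisy population recovery in polynomial time. In *FOCS*. arXiv:1602.07616.

Dvir, Z., Rao, A., Wigderson, A., & Yehudayoff, A. (2012). Restriction access. In *ITCS* (pp. 19–33).

Gopalan, P., Meka, R., Reingold, O., Trevisan, L., & Vadhan, S. (2012). Better pseudorandom generators from milder pseudorandom restrictions. In *FOCS*.

Gopalan, P., & Yehudayoff, A. (2014). Inequalities and tail bounds for elementary symmetric polynomials with applications. arXiv:1402.3543.

Kahle, T. (2010). Neighborliness of marginal polytopes. *Beiträge zur Algebra und Geometrie*, *51*(1). arXiv:0809.0786.

Keevash, P., & Sudakov, B. (2005). Set systems with restricted cross-intersections and the minimum rank of inclusion matrices. *SIAM Journal on Discrete Mathematics*, *18*(4), 713–727.

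Lasserre, J. B., & Pauwels, E. (2019). The empirical Christoffel function with applications in data analysis. *Advances in Computational Mathematics*, *45*. arXiv:1701.02886.

Lovett, S., & Zhang, J. (2015). Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *STOC*.

Lovett, S., & Zhang, J. (2017). Noisy population recovery from unknown noise. In *COLT* (pp. 1417–1431).

Moitra, A., & Saks, M. (2013). A polynomial time algorithm for lossy population recovery. In *FOCS*. arXiv:1302.1515.

Polyanskiy, Y., Suresh, A. T., & Wu, Y. (2017). Sample complexity of population recovery. In *COLT*. arXiv:1702.05574.

Wigderson, A., & Yehudayoff, A. (2016). Population recovery and partial identification. *Machine Learning*, *102*, 29–56.
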